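\documentclass[reqno,a4paper,11pt]{amsart}

\numberwithin{equation}{section}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{problem}[definition]{Problem}
\newtheorem{remark}[definition]{Remark}

\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\newcommand{\Rd}{{\R^d}}
\newcommand{\Cd}{{\C^d}}
\newcommand{\ltd}{{L^2(\R^d)}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[From positivity to convex recovery]{From positivity to convex recovery in phaseless sampling of the short-time Fourier transform}
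\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{41A17, 42C30, 90C22, 94A12, 94A20}
\keywords{phaseless sampling, semidefinite programming, mixed states, stability}

\begin{abstract}
We consider phase retrieval from the short-time Fourier transform on $L^2(K)$, with $K\subseteq\Rd$ compact. The window is any non-zero function whose Fourier transform decays at a sufficiently large exponential rate, depending on $d$, the diameter of $K$ and a rank bound $r$. Gaussians, Hermite functions and bandlimited functions always qualify. We prove that the spectrogram at finitely many window positions determines every positive operator of rank at most $r$ among all positive trace class operators on $L^2(K)$. In particular, the convex relaxation of the phase retrieval problem is exact for every $f\in L^2(K)$.

The result is quantitative. If $f\in L^2(K)$ lies in the unit ball of the Sobolev space $H^\sigma$, then trace minimization recovers $f\otimes f$ from $N$ samples on a sufficiently fine lattice, each known up to an error $\eps$, with accuracy $O(N^{-\sigma/d}+(\log\frac1\eps)^{-\sigma})$. The number of positions does not grow with $N$. If $K$ has interior points, then no other samples and no other method give a better rate, and the least number of positions that makes the relaxation exact for the standard Gaussian and $r=1$ is $d+2$.
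\end{abstract}

\maketitle

\section{Introduction}

For a function $f\in\ltd$ and a window $g\in\ltd$, let
$$
V_gf(x,\xi)=\int_\Rd f(t)\overline{g(t-x)}e^{-2\pi i\xi\cdot t}\,dt
$$
be the short-time Fourier transform (STFT). In phaseless sampling one knows the spectrogram $|V_gf|^2$ on a set $U\subseteq\R^{2d}$ and wants to find $f$ up to a constant of modulus one. This is the model of ptychography, where $f$ is an object, $g$ is the illumination, and $|V_gf(x,\cdot)|^2$ is the diffraction pattern at the \emph{position} $x$. Throughout, $f$ is supported in a compact set $K\subseteq\Rd$ of positive measure.

The spectrogram depends linearly on the operator $f\otimes f$ with kernel $f(s)\overline{f(t)}$. Indeed, for a Hilbert--Schmidt operator $D$ on $L^2(K)$ with kernel $D(s,t)$, put
$$
Q_gD(x,\xi)\coloneqq\int_K\int_K D(s,t)\,\overline{g(s-x)}\,g(t-x)\,e^{-2\pi i\xi\cdot(s-t)}\,ds\,dt .
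$$
Then $Q_g(f\otimes f)=|V_gf|^2$. By a \emph{state} we mean a positive semidefinite trace class operator on $L^2(K)$, with no normalization of the trace. States of higher rank describe objects that fluctuate during the exposure \cite{TM}.

\begin{definition}\label{def:det}
Let $r\in\N$. A set $U\subseteq\R^{2d}$ is called $r$-determining for $L^2(K)$ with window $g$ if the following holds: whenever $\rho_0$ is a state of rank at most $r$, and $\rho$ is an arbitrary state with $Q_g\rho=Q_g\rho_0$ on $U$, then $\rho=\rho_0$.
\end{definition}

A $1$-determining set is a uniqueness set for phase retrieval, that is, it separates functions in $L^2(K)$ up to a constant phase. The definition asks for more, since the rank of $\rho$ is unrestricted. It says that the \emph{convex} set of all states which fit the data consists of the single point $f\otimes f$. In finite dimensions this property underlies PhaseLift and its feasibility version \cite{CSV,DH}, and it is called strict completeness in quantum tomography \cite{BDK}.

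No lattice is a uniqueness set for all of $L^2(\R)$ \cite{GL2}, although suitable separated sets are, for windows that are polynomial multiples of a Gaussian \cite{DGLT}. For compactly supported functions and the Gaussian window, uniqueness on lattices was proved in \cite{GL1}. Grohs, Liehr and Shafkulovska \cite[Thm.~2.1]{GLS} identified the general mechanism. Write
$$
g_\omega(t)\coloneqq g(t-\omega)\overline{g(t)},\qquad \mathcal E(\Gamma)\coloneqq\{e^{2\pi i\gamma\cdot t}:\gamma\in\Gamma\}.
$$
They showed that $\Lambda\times\Gamma$ is a uniqueness set for $L^2(K)$ if $\mathcal E(\Gamma)$ is complete in $L^2(K-K)$ and the $\Lambda$-translates of $g_\omega$ are complete in $C(K)$ for all $\omega\in K-K$. They verified this on lattices for Gaussian, bandlimited and Hermite-type windows. Their argument is linear in $f\otimes f$. It requires infinitely many positions, because a finite system is never complete, and it gives no error bound. For the Gaussian on the line, Wellershoff showed that two positions separate compactly supported functions from each other \cite{We}; see \cite{JR1} for a related result with three masks.

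Less is known about reconstruction. In finite dimensions, the convex relaxation is exact for random masks with high probability \cite{CLS} and for specially designed frames \cite{Ke}. For the discrete STFT there are guarantees for non-vanishing signals under further hypotheses \cite{JEH}, as well as numerical evidence \cite{Ho}. In the continuous setting, the method of \cite{IPSV} uses designed windows and conditions on the Fourier coefficients of $f$. The semidefinite method of \cite{JR2} treats the Gaussian window, and its error bound involves the connectivity of the spectrogram. We look for a result for windows such as those in \cite{GLS} that
\begin{enumerate}
\item[(a)] uses a fixed finite set of positions, as an experiment does,
\item[(b)] recovers every function, and every state of bounded rank, by a convex program,
\item[(c)] bounds the error when only finitely many noisy samples are available.
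\end{enumerate}

\begin{problem}\label{problem}
Given $g$, $K$ and $r$, is there a finite set $X\subseteq\Rd$ and a lattice $\Gamma\subseteq\Rd$ such that $X\times\Gamma$ is $r$-determining? How accurately can a convex program recover $f\in L^2(K)$ from $N$ noisy phaseless samples?
\end{problem}

We solve this problem in every dimension for windows whose Fourier transform decays at a sufficiently large exponential rate. The accuracy is measured over Sobolev balls, and we show that it is optimal when $K$ has interior points. No genericity, non-vanishing or connectivity condition is imposed on $f$.

\section{Main results}

\subsection{A sampling inequality}

We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace norm and the Hilbert--Schmidt norm. Let $\mathcal N_r(K)$ be the set of self-adjoint Hilbert--Schmidt operators on $L^2(K)$ with at most $r$ negative eigenvalues, counted with multiplicity. The number of positive eigenvalues may be infinite. In Definition \ref{def:det}, the difference $\rho-\rho_0$ is non-negative on the kernel of $\rho_0$, and so it belongs to $\mathcal N_r(K)$. This observation is standard in quantum tomography \cite{BDK,CHST}. We put
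$$
\widehat D(\xi,\eta)\coloneqq\int_K\int_K D(s,t)e^{-2\pi i(\xi\cdot s-\eta\cdot t)}\,ds\,dt ,
$$
which equals $\hat f(\xi)\overline{\hat f(\eta)}$ for $D=f\otimes f$. Further, $I_n\coloneqq[-n,n]^d$, and $U$ is called \emph{$\delta$-dense for} a set $\Omega$ if every point of $\Omega$ lies within distance $\delta$ of a point of $U$. For $a>0$ we consider the class of windows
$$
\mathcal W_a\coloneqq\{g\in\ltd\setminus\{0\}: e^{a|\xi|}\hat g(\xi)\in\ltd\}.
$$

\begin{theorem}\label{thm:main}
For all $d,r\in\N$ there is a constant $\kappa=\kappa(d,r)>0$ with the following property. Let $K\subseteq\Rd$ be compact with diameter $\ell$, let $g\in\mathcal W_{\kappa\ell}$, and let $B\subseteq\Rd$ be a closed ball of positive radius. Then there are $\delta,C>0$ such that
\begin{equation}\label{eq:main}
\sup_{\xi,\eta\in I_n}|\widehat D(\xi,\eta)|\le Ce^{\kappa\ell n}\sup_{u\in U}|Q_gD(u)|+Ce^{-\ell n}\|D\|_2
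\end{equation}
for every $n>0$, every $U\subseteq\R^{2d}$ that is $\delta$-dense for $B\times I_n$, and every $D\in\mathcal N_r(K)$.
\end{theorem}

The left-hand side of \eqref{eq:main} involves about $n^{2d}$ degrees of freedom, whereas $U$ needs only $O(n^d)$ points. The bound on the number of negative eigenvalues makes up the difference.

Every non-zero bandlimited function, such as the Airy disk, belongs to $\mathcal W_a$ for all $a$. By the Paley--Wiener theorem, so does $p(t)e^{-t^TAt}$ whenever $\re A$ is positive definite and $p\ne0$ is entire of exponential type. This includes all Gaussians and Hermite functions. For these windows, Theorem \ref{thm:main} applies to all $K$ and $r$. The constants $\delta$ and $C$ depend on $g,K,B,r$. They come from a compactness argument, and we do not compute them.

Letting $n\to\infty$ answers the first question in Problem \ref{problem}.

\begin{corollary}\label{cor:finite}
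Under the assumptions of Theorem \ref{thm:main}, let $X\subseteq\Rd$ be a finite set that is $\delta$-dense for $B$, and let $\mathcal E(\Gamma)$ be complete in $L^2(K-K)$, for instance $\Gamma=\frac1{2\ell}\Z^d$. Then $X\times\Gamma$ is $r$-determining for $L^2(K)$ with window $g$.
\end{corollary}

\subsection{Recovery from finitely many samples}

Let $U$ be finite, and let $y_u$, $u\in U$, be real numbers with $|y_u-Q_g\rho_0(u)|\le\eps$. Following \cite{CSV}, consider the convex program
\begin{equation}\label{eq:sdp}
\text{minimize }\tr\rho\ \text{ over all states $\rho$ with }\ \max_{u\in U}|Q_g\rho(u)-y_u|\le\eps .
\end{equation}
Compressing $\rho$ to the span in $L^2(K)$ of the functions $e^{2\pi i\xi\cdot t}g(t-x)$, $(x,\xi)\in U$, preserves the constraints and does not increase the trace. Hence \eqref{eq:sdp} reduces to a semidefinite program for matrices of size at most $\#U$, and it has a minimizer. Put
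$$
\tail_n(\rho)\coloneqq\Big(\int_{\Rd\setminus I_n}\widehat\rho(\xi,\xi)\,d\xi\Big)^{1/2}.
$$
For $\rho=f\otimes f$, this is the $L^2$-error made by truncating $\hat f$ to $I_n$.

\begin{theorem}\label{thm:sdp}
Under the assumptions of Theorem \ref{thm:main}, let $U$ be finite and $\delta$-dense for $B\times I_n$. If $\rho_0$ is a state of rank at most $r$ with $\tr\rho_0\le1$, then every minimizer $\rho$ of \eqref{eq:sdp} satisfies
$$
\|\rho-\rho_0\|_1\le8\sqrt r\,\tail_n(\rho_0)+C\big(e^{-\ell n/3}+e^{\kappa\ell n}\sqrt\eps\,\big),
$$
where $C$ depends only on $g,K,B,r$.
\end{theorem}

Thus, up to a constant factor and an exponentially small term, $O(n^d)$ exact phaseless samples give the accuracy obtained by truncating $\hat f$, with its phase, to $I_n$. To express this as a rate, let $\sigma>0$ and
$$
\mathcal B^\sigma(K)\coloneqq\Big\{f\in L^2(K):\|f\|_{H^\sigma}^2=\int_\Rd(1+|\xi|^2)^\sigma|\hat f(\xi)|^2\,d\xi\le1\Big\}.
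$$
For $\eps=0$, the expression $(\log\frac1\eps)^{-\sigma}$ is read as $0$.

\begin{corollary}\label{cor:rate}
Under the assumptions of Theorem \ref{thm:main} with $r=1$, fix a sufficiently small $h>0$. For $n\ge1$ let
$$
U=h\Z^{2d}\cap(B\times I_n),\qquad N=\#U .
$$
If $f\in\mathcal B^\sigma(K)$, $\rho_0=f\otimes f$ and $0\le\eps\le\frac12$, then every minimizer $\rho$ of \eqref{eq:sdp} satisfies
$$
\|\rho-f\otimes f\|_1\le C\big(N^{-\sigma/d}+(\log\tfrac1\eps)^{-\sigma}\big),
$$
with $C$ independent of $f$, $n$ and $\eps$.
\end{corollary}

Remark \ref{rem:vector} explains how to pass from $\rho$ to an approximation of $f$. Neither term in the rate can be improved, even if arbitrary positions and non-convex methods are allowed.

\begin{proposition}\label{prop:lower}
Let $K$ have interior points, let $\sigma>0$, and let $g\in\mathcal W_a$ for some $a>0$. There is $c>0$ such that for every set $U\subseteq\R^{2d}$ of $N\ge1$ points and every $0\le\eps\le\frac12$, one can find $f_1,f_2\in\mathcal B^\sigma(K)$ whose spectrograms differ by at most $\eps$ on $U$, while
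$$
\|f_1\otimes f_1-f_2\otimes f_2\|_1\ge c\big(N^{-\sigma/d}+(\log\tfrac1\eps)^{-\sigma}\big).
$$
\end{proposition}

\subsection{Gaussians}

For the standard Gaussian, the method gives the exact number of positions when $r=1$ or $d=1$.

\begin{proposition}\label{prop:gauss}
Let $g(t)=e^{-\pi|t|^2}$, let $K\subseteq\Rd$ be compact with interior points, and let $\mathcal E(\Gamma)$ be complete in $L^2(K-K)$. Suppose that either
\begin{enumerate}
\item[(a)] $r=1$, and $X$ consists of the $d+1$ vertices and one interior point of a non-degenerate simplex, or
\item[(b)] $d=1$, and $X$ consists of $2r+1$ points.
\end{enumerate}
Then $hX\times\Gamma$ is $r$-determining for all sufficiently small $h>0$. In both cases, no set $X'\times\Rd$ with $\#X'<\#X$ is $r$-determining.
\end{proposition}

Part (b) also shows that the number of positions in Corollary \ref{cor:finite} has to depend on $r$.

\section{Proof and consequences of Theorem \ref{thm:main}}

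The proof compares the moments of $D$ after a modulation. If $D$ has few negative eigenvalues, then for many modulations its truncated moment matrix is dominated by a block of fixed size (Lemma \ref{lem:key}). Such matrices are detected by finitely many samples (Lemma \ref{lem:obs}). The Remez inequality then carries the information to all frequencies. The division into good and bad points, followed by a Remez inequality, is modelled on Kovrijkine's proof of the Logvinenko--Sereda theorem \cite{Ko}. The use of exterior products is borrowed from the theory of associated curves \cite{Wey}.

\subsection{Moment matrices}

On $\ell^2(\N_0^d)$, let $\Pi_m$ be the projection onto the coordinates $\alpha$ with $|\alpha|=\alpha_1+\dots+\alpha_d\le m$. Let $S_1,\dots,S_d$ be the backward shifts, $(S_jv)_\alpha=v_{\alpha+e_j}$. They are commuting contractions, and
\begin{equation}\label{eq:tail}
\|v-\Pi_mv\|^2\le\sum_{|\gamma|=m+1}\|S^\gamma v\|^2 .
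\end{equation}
For $\xi\in\Rd$ and a Hilbert--Schmidt matrix $M=(M_{\alpha\beta})$, put
$$
E(\xi)\coloneqq\exp\big(-i(\xi_1S_1+\dots+\xi_dS_d)\big),\qquad M[\xi]\coloneqq E(\xi)ME(\xi)^*.
$$
The range of $\Pi_m$ is invariant under the shifts. On this range, $E(\xi)$ is invertible and is a polynomial in $\xi$ of degree at most $m$.

For $R>0$, let $\Delta_R\subseteq\Cd$ be the closed polydisc of radius $R$ about the origin. Let $\Phi(s,t)$ be continuous on $\Delta_R\times\Delta_R$ and holomorphic inside, with Taylor coefficients $\Phi_{\alpha\beta}$. We define
\begin{equation}\label{eq:pair}
\langle M,\Phi\rangle\coloneqq\sum_{\alpha,\beta}M_{\alpha\beta}\Phi_{\alpha\beta}R^{|\alpha|+|\beta|},\qquad\text{so that}\quad|\langle M,\Phi\rangle|\le\|M\|_2\sup_{\Delta_R\times\Delta_R}|\Phi|
\end{equation}
by Parseval's identity. Replacing $M$ by $S_jM$ or by $MS_j^*$ has the same effect as multiplying $\Phi$ by $s_j/R$ or by $t_j/R$, respectively. Therefore
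\begin{equation}\label{eq:mod}
\langle M[2\pi R\xi],\Phi\rangle=\langle M,e^{-2\pi i\xi\cdot(s-t)}\Phi\rangle .
\end{equation}

Now let $K\subseteq I_L$ and $R\ge2L$. The \emph{moment matrix} of $D\in\mathcal N_r(K)$ is
$$
M_{\alpha\beta}\coloneqq R^{-|\alpha|-|\beta|}\int_K\int_KD(s,t)s^\alpha t^\beta\,ds\,dt .
$$
It satisfies $\langle M,\Phi\rangle=\iint D\Phi$. The quadratic form of $M$ at a vector $v$ equals that of $D$ at the function $\sum_\beta v_\beta(t/R)^\beta$. Hence $M$ and its truncations $M_m\coloneqq\Pi_mM\Pi_m$ are self-adjoint and have at most $r$ negative eigenvalues. Since $|M_{\alpha\beta}|\le|K|\,\|D\|_2\,(L/R)^{|\alpha|+|\beta|}$, we have
\begin{equation}\label{eq:trunc}
\|M-M_m\|_2\le(\tfrac43)^d\,|K|\,(2L/R)^m\,\|D\|_2 .
\end{equation}

\subsection{Matrices with few negative eigenvalues}

We use two classical facts about a real polynomial $p$ of degree at most $k$. First, in one variable there is an absolute constant $C_0$ with
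\begin{equation}\label{eq:boole}
|\{\xi\in\R:|p'(\xi)|>\tau|p(\xi)|\}|\le C_0k/\tau,\qquad\tau>0 ,
\end{equation}
see \cite[Sec.~5.6]{BE}. This is the weak type inequality for the Hilbert transform, applied to a sum of Poisson kernels and point masses. Second, if $\Omega\subseteq\Rd$ is a convex body and $G\subseteq\Omega$ has positive measure, then the Remez inequality of Brudnyi and Ganzburg \cite{BG} gives
\begin{equation}\label{eq:remez}
\sup_\Omega|p|\le\big(4d\,|\Omega|/|G|\big)^k\sup_G|p| .
\end{equation}
By composing with real linear functionals, \eqref{eq:remez} extends to polynomials with values in a Hilbert space. The inequality \eqref{eq:boole} extends as well.

\begin{lemma}\label{lem:boole}
If $p$ is a polynomial on $\R$ of degree at most $k$ with values in a finite-dimensional Hilbert space, then
$$
|\{\xi\in\R:\|p'(\xi)\|>\tau\|p(\xi)\|\}|\le12C_0k/\tau .
$$
\end{lemma}

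\begin{proof}
Regard the space as a real one, let $Z$ be a standard Gaussian vector in it, and let $p_Z$ be the inner product of $p$ with $Z$. Fix $\xi$ with $\|p'(\xi)\|>\tau\|p(\xi)\|$. The events $|p_Z'(\xi)|\ge\frac12\|p'(\xi)\|$ and $|p_Z(\xi)|\le2\|p(\xi)\|$ have probability at least $\frac35$ and $\frac34$. So $|p_Z'(\xi)|>\frac\tau4|p_Z(\xi)|$ holds with probability at least $\frac13$. Fubini's theorem and \eqref{eq:boole} finish the proof.
\end{proof}

For $0<\theta<1$, let $\mathcal C_\theta$ be the set of self-adjoint Hilbert--Schmidt matrices $H$ with at most $r$ negative eigenvalues such that
$$
\|H-\Pi_{2r}H\Pi_{2r}\|_2\le\theta\|H\|_2,\qquad\|S_jH-HS_j^*\|_2\le\theta\|H\|_2\quad(1\le j\le d).
$$
The next lemma is the main step of the paper.

\begin{lemma}\label{lem:key}
There is $A=A(d,r,\theta)\ge1$ with the following property. Let $m\ge1$ and $T\ge Am$, and let $M=\Pi_mM\Pi_m$ be self-adjoint with at most $r$ negative eigenvalues. Then the set $G=\{\xi\in I_T:M[\xi]\in\mathcal C_\theta\}$ satisfies $|G|\ge\frac12|I_T|$, and
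\begin{equation}\label{eq:key}
\|M\|_2\le(8d)^{2m}\sup_{\xi\in G}\|M[\xi]\|_2 .
\end{equation}
\end{lemma}

\begin{proof}
In this proof, $C$ depends only on $d$ and $r$. The number $\tau>0$ is small and will be chosen in terms of $d,r,\theta$.

\textbf{Step 1.} We select the good points. Write
$$
M=\sum_kh_kh_k^*-\sum_{l=1}^pv_lv_l^*,\qquad p\le r,
$$
with finitely many vectors in the range of $\Pi_m$ and with $v_1,\dots,v_p$ linearly independent. Either sum may be empty. In the exterior algebra of this range, put $w_0=1$ and
$$
w_l(\xi)=E(\xi)v_1\wedge\dots\wedge E(\xi)v_l,\qquad W(\xi)=\big(w_p(\xi)\wedge E(\xi)h_k\big)_k ,
$$
where $W$ carries the $\ell^2$-norm in $k$. The $w_l$ vanish nowhere. The maps $w_1,\dots,w_p$, $W$ and $M[\,\cdot\,]$ form a list of at most $r+2$ polynomials of degree at most $(r+1)m$. Call $\xi$ \emph{good} if
$$
\|\partial_jF(\xi)\|\le\tau\|F(\xi)\|
$$
for every $j$ and every $F$ in this list. We apply Lemma \ref{lem:boole} on lines parallel to the axes. It shows that the proportion of points of $I_T$ which are not good is at most $Cm/(\tau T)$. This is at most $\frac12$ if $A\ge2C/\tau$.

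Fix a good point $\xi_0$ and put $H=M[\xi_0]$. We claim that $H\in\mathcal C_\theta$. Clearly $H$ has at most $r$ negative eigenvalues. Since $\partial_jM[\xi_0]=-i(S_jH-HS_j^*)$, we also have
\begin{equation}\label{eq:comm}
\|S_jH-HS_j^*\|_2\le\tau\|H\|_2 .
\end{equation}

\textbf{Step 2.} We show that the shifts are almost nilpotent on the span of the negative vectors. Let $P_l$ be the orthogonal projection onto the span of $E(\xi_0)v_1,\dots,E(\xi_0)v_l$, with $P_0=0$, and let $P_l^\perp=I-P_l$. Every vector $b$ satisfies
$$
\|w_l(\xi_0)\wedge b\|=\|w_l(\xi_0)\|\,\|P_l^\perp b\|,
$$
and $\|w\wedge b\|\le\|w\|\|b\|$ for every multivector $w$. Let $h$ be in the range of $\Pi_m$ and put $b=P_l^\perp E(\xi_0)h$. The vector $E(\xi)h-E(\xi-\xi_0)b$ is a linear combination of $E(\xi)v_1,\dots,E(\xi)v_l$. Hence
$$
w_l(\xi)\wedge E(\xi)h=w_l(\xi)\wedge E(\xi-\xi_0)b\qquad\text{for all }\xi .
$$
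Differentiating at $\xi_0$ gives $\partial_j(w_l\wedge Eh)=\partial_jw_l\wedge b-i\,w_l\wedge S_jb$. Therefore, at $\xi_0$,
\begin{equation}\label{eq:leib}
\|P_l^\perp S_jb\|\le\frac{\|\partial_j(w_l\wedge Eh)\|}{\|w_l\|}+\tau\|b\|,\qquad\|b\|=\frac{\|w_l\wedge Eh\|}{\|w_l\|}.
\end{equation}

Let $u_1,\dots,u_p$ be the Gram--Schmidt orthonormalization of the vectors $E(\xi_0)v_l$. With $h=v_{l+1}$, the relation \eqref{eq:leib} yields $\|P_l^\perp S_ju_{l+1}\|\le2\tau$ for $0\le l<p$. Consequently $\|P_{l-1}^\perp S_jP_l\|\le2\sqrt r\,\tau$ for $1\le l\le p$. From
$$
S^\gamma S_jP_l=(S^\gamma P_{l-1})S_jP_l+S^\gamma(P_{l-1}^\perp S_jP_l)
$$
and induction on $l$, we get $\|S^\gamma P_l\|\le2l\sqrt r\,\tau$ whenever $|\gamma|\ge l$. Writing $P=P_p$, we obtain
\begin{equation}\label{eq:nil}
\|S^\gamma P\|\le C\tau,\qquad|\gamma|\ge r .
\end{equation}

\textbf{Step 3.} We treat the positive part. Put $b_k=P^\perp E(\xi_0)h_k$. Then
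$$
H_+\coloneqq P^\perp HP^\perp=\sum_kb_kb_k^*,\qquad\tr H_+=\sum_k\|b_k\|^2 .
$$
Apply \eqref{eq:leib} with $l=p$ and $h=h_k$, and take the $\ell^2$-norm in $k$. Since $\|\partial_jW\|\le\tau\|W\|$ at $\xi_0$, this gives
$$
\sum_k\|P^\perp S_jb_k\|^2\le4\tau^2\tr H_+ .
$$
We split $S_jb_k=PS_jb_k+P^\perp S_jb_k$ and use \eqref{eq:nil} on the first term. It follows that
\begin{equation}\label{eq:pos}
\sum_k\|S^\gamma b_k\|^2\le C\tau^2\tr H_+,\qquad|\gamma|=r+1 .
\end{equation}
For small $\tau$, \eqref{eq:tail} and \eqref{eq:pos} imply $\sum_k\|b_k-\Pi_rb_k\|^2\le\frac12\tr H_+$. The rank of $\Pi_r$ depends only on $d$ and $r$, so
$$
\tr H_+\le2\tr(\Pi_rH_+)\le C\|H_+\|_2\le C\|H\|_2 .
$$
By \eqref{eq:pos} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:pos2}
\|S^\gamma H_+\|_2\le\sum_k\|S^\gamma b_k\|\,\|b_k\|\le C\tau\|H\|_2,\qquad|\gamma|=r+1 .
\end{equation}

\textbf{Step 4.} We have $H=PH+P^\perp HP+H_+$. If $|\gamma|=r+1$ and $|\gamma'|=r$, then \eqref{eq:nil}, its adjoint and \eqref{eq:pos2} bound the three terms, and we get
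$$
\|S^\gamma H(S^{\gamma'})^*\|_2\le C\tau\|H\|_2 .
$$
Using \eqref{eq:comm} $r$ times, we move the shifts from the right to the left. Thus $\|S^\gamma H\|_2\le C\tau\|H\|_2$ for all $|\gamma|=2r+1$. Applying \eqref{eq:tail} to the columns of $H$ gives $\|H-\Pi_{2r}H\|_2\le C\tau\|H\|_2$. As $H$ is self-adjoint,
$$
\|H-\Pi_{2r}H\Pi_{2r}\|_2\le2\|H-\Pi_{2r}H\|_2\le C\tau\|H\|_2 .
$$
Together with \eqref{eq:comm}, this proves $H\in\mathcal C_\theta$ once $\tau$ is small enough. Hence $|G|\ge\frac12|I_T|$. Finally, $M[\,\cdot\,]$ has degree at most $2m$ and $M[0]=M$, so \eqref{eq:key} follows from \eqref{eq:remez}.
\end{proof}

\subsection{Completeness of translates in the complex domain}

In this subsection, $R>0$ and $g\in\mathcal W_a$ with $a>6\pi\sqrt d\,R$. By Fourier inversion, $g$ extends holomorphically to a neighbourhood of the tube $\{z:\max_j|\im z_j|\le3R\}$. It is bounded on this tube, and $z\mapsto g(\cdot+z)$ is holomorphic and bounded there as a map into $\ltd$. The mean value inequality shows that
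$$
g^\sharp(x)\coloneqq\sup_{z\in\Delta_{2R}}|g(x+z)|
$$
belongs to $L^2(\Rd)\cap L^\infty(\Rd)$. Let $g^*(z)=\overline{g(\bar z)}$. For a Hilbert--Schmidt matrix $M$ we define
$$
q_M(x,\xi)\coloneqq\big\langle M,\;g^*(s-x)\,g(t-x)\,e^{-2\pi i\xi\cdot(s-t)}\big\rangle,\qquad(x,\xi)\in\R^{2d}.
$$
This function is real-analytic. If $M$ is the moment matrix of $D$, then $q_M=Q_gD$. By \eqref{eq:mod},
\begin{equation}\label{eq:cov}
q_{M[2\pi R\xi_0]}(x,\xi)=q_M(x,\xi_0+\xi).
\end{equation}

The following lemma plays the role that completeness of the translates of $g_\omega$ plays in \cite{GLS}. A general $M$ is only an analytic functional, so we cannot argue for each value of $\omega=s-t$ separately. We use instead a Liouville-type argument for spectral radii, of the kind found in \cite{Au}.

\begin{lemma}\label{lem:inj}
If $q_M$ vanishes on a non-empty open subset of $\R^{2d}$, then $M=0$.
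\end{lemma}

\begin{proof}
Let $\mathcal A$ be the uniform closure of the polynomials on $\Delta_{2R}$. For $y\in\Cd$, define $L_y\in\mathcal A^*$ by
$$
L_y(\phi)=\langle M,e^{2\pi iy\cdot s}\phi(s-t)\rangle .
$$
The map $y\mapsto L_y$ is entire. It suffices to show that $L_y=0$ for real $y$, for then differentiation at $y=0$ shows that $M$ annihilates every polynomial.

\textbf{Step 1.} For $y\in\Rd$ and $\omega\in\Delta_{2R}$, put $a_y(\omega)=\widehat{g_\omega}(y)$. Then $a_y\in\mathcal A$. Since $|g_\omega|\le(g^\sharp)^2$, the map $y\mapsto a_y$ is continuous from $\Rd$ to $\mathcal A$. Moreover,
\begin{equation}\label{eq:amb}
\int_\Rd g^*(s-x)g(t-x)e^{2\pi iy\cdot x}\,dx=e^{2\pi iy\cdot s}a_y(s-t),\qquad s,t\in\Delta_R .
\end{equation}
For real $s,t$ this is a change of variables, and both sides are holomorphic. The integral converges in the uniform norm on $\Delta_R\times\Delta_R$.

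By analyticity, $q_M$ vanishes on $\R^{2d}$. Differentiating at $\xi=0$ shows that $M$ annihilates $\phi(s-t)g^*(s-x)g(t-x)$ for all polynomials $\phi$, and hence for all $\phi\in\mathcal A$. Integrating in $x$ and using \eqref{eq:amb}, we get
\begin{equation}\label{eq:ann}
L_y(a_y\phi)=0,\qquad y\in\Rd,\ \phi\in\mathcal A .
\end{equation}

For each $\omega\in\Delta_{2R}$, the integrable function $g_\omega$ is a product of two non-zero real-analytic functions, so it is non-zero. Thus the functions $a_y$ have no common zero in $\Delta_{2R}$, which is the maximal ideal space of $\mathcal A$. Hence there are $y_1,\dots,y_J\in\Rd$ and $\phi_1,\dots,\phi_J\in\mathcal A$ with
\begin{equation}\label{eq:bezout}
\phi_1a_{y_1}+\dots+\phi_Ja_{y_J}=1 .
\end{equation}

\textbf{Step 2.} Fix $y\in\Rd$, and put $\lambda_{j,k}=\sup_{\|\phi\|\le1}|L_y(a_{y_j}^k\phi)|$. We claim that $\lambda_{j,k}^{1/k}\to0$ as $k\to\infty$, for each $j$.

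Let $\tau>0$ and $y(z)=y_j+z(y-y_j)$ for $z\in\C$. Choose $0<\eta<1$ such that $\|a_{y_j}-a_{y(z)}\|\le\tau$ for $z\in[-\eta,\eta]$. For $\|\phi\|\le1$, consider the entire function $F(z)=L_{y(z)}(a_{y_j}^k\phi)$. By \eqref{eq:ann},
$$
F(z)=L_{y(z)}\big((a_{y_j}-a_{y(z)})^k\phi\big),\qquad z\in\R .
$$
Let $T>1$ and $C_T=\sup_{|z|\le T}\|L_{y(z)}\|$. Then $|F|\le C_T\tau^k$ on $[-\eta,\eta]$, and $|F|\le C_T\|a_{y_j}\|^k$ on $|z|=T$. The two-constants theorem \cite[Sec.~4.3]{Ra} gives
$$
|F(1)|\le C_T\big(\tau^{\vartheta_T}\|a_{y_j}\|^{1-\vartheta_T}\big)^k ,
$$
where $\vartheta_T$ is the harmonic measure of $[-\eta,\eta]$ at the point $1$ in the domain $\{|z|<T\}\setminus[-\eta,\eta]$. A segment is not polar, so $\vartheta_T\to1$ as $T\to\infty$. Letting first $k$ and then $T$ tend to infinity, we find $\limsup_k\lambda_{j,k}^{1/k}\le\tau$. This proves the claim.

\textbf{Step 3.} Raise \eqref{eq:bezout} to the power $Jk$ and expand. Each of the $J^{Jk}$ resulting products contains some factor $a_{y_j}^k$. Therefore $\|L_y\|\le C^k\max_j\lambda_{j,k}$, with $C$ independent of $k$. By Step 2 the right-hand side tends to zero. So $L_y=0$.
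\end{proof}

\begin{lemma}\label{lem:obs}
Let $B$ be a closed ball of positive radius. There are $\delta\in(0,1]$ and $C>0$ such that
$$
\|H\|_2\le C\sup_U|q_H|
$$
for all $H\in\mathcal C_{1/2}$ and all $U$ that are $\delta$-dense for $B\times I_1$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of matrices $H$ with $\|H\|_2\le1$ and $\|\Pi_{2r}H\Pi_{2r}\|_2\ge\frac12$. It contains all elements of $\mathcal C_{1/2}$ of norm one. It is weakly compact, because $\Pi_{2r}$ has finite rank. The function $H\mapsto\max_{B\times I_1}|q_H|$ is weakly lower semicontinuous, and it is positive on $\mathcal K$ by Lemma \ref{lem:inj}. So it is bounded below on $\mathcal K$ by some $2c>0$. By \eqref{eq:pair}, the functions $q_H$ with $H\in\mathcal K$ are uniformly Lipschitz on bounded sets. Hence $\sup_U|q_H|\ge c$ for all $H\in\mathcal K$ if $\delta$ is small.
\end{proof}

\subsection{Proof of the sampling inequality}

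\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $A=A(d,r,\frac12)$ be the constant of Lemma \ref{lem:key}, and put
$$
b=64d^2e^{24dA},\qquad R=2eb,\qquad\kappa=\pi R\log b .
$$
These numbers depend only on $d$ and $r$. They satisfy $R\ge2A$ and $\kappa>6\pi\sqrt d\,R$.

Pick $t_0\in K$. The substitution $t\mapsto t_0+\ell t$ replaces $K$ by a subset of $I_1$ of diameter one, $g$ by $g(\ell\,\cdot)\in\mathcal W_\kappa$, and $n$ by $\ell n$. It otherwise changes only $B$, $\delta$ and $C$. We may therefore assume that $\ell=1$ and $K\subseteq I_1$. For $n<2$, the inequality \eqref{eq:main} follows from $|\widehat D|\le|K|\,\|D\|_2$. So let $n\ge2$.

Take $\delta$ from Lemma \ref{lem:obs}. After discarding points, we may assume that $U$ lies within distance $\delta$ of $B\times I_n$, so that $U\subseteq\Rd\times I_{2n}$. Put
$$
T=\pi Rn,\qquad m=\lfloor T/A\rfloor .
$$
Then $Am\le T\le2Am$ and $n\le m\le\pi Rn$. Let $M$ be the moment matrix of $D$. Below, $C$ is independent of $n$, $U$ and $D$.

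For $\xi\in I_{2n}$ and $s,t\in\Delta_R$, we have $|e^{-2\pi i\xi\cdot(s-t)}|\le e^{8dT}\le e^{16dAm}$. Since $q_M=Q_gD$, the estimates \eqref{eq:pair} and \eqref{eq:trunc} give
\begin{equation}\label{eq:data}
\sup_U|q_{M_m}|\le\sup_U|Q_gD|+Ce^{16dAm}(2/R)^m\|D\|_2 .
\end{equation}

Apply Lemma \ref{lem:key} to $M_m$. Every point of the resulting set $G$ has the form $2\pi R\xi_0$ with $\xi_0\in I_{n/2}$. Since $\xi_0+I_1\subseteq I_n$, the set $U-(0,\xi_0)$ is $\delta$-dense for $B\times I_1$. By Lemma \ref{lem:obs} and \eqref{eq:cov},
$$
\|M_m[2\pi R\xi_0]\|_2\le C\sup_U|q_{M_m}| .
$$
Combining this with \eqref{eq:key}, \eqref{eq:data} and \eqref{eq:trunc}, we obtain
$$
\|M\|_2\le C(8d)^{2m}e^{16dAm}\Big(\sup_U|Q_gD|+(2/R)^m\|D\|_2\Big).
$$
For $\xi,\eta\in I_n$, the bound \eqref{eq:pair} yields
$$
|\widehat D(\xi,\eta)|=|\langle M,e^{-2\pi i(\xi\cdot s-\eta\cdot t)}\rangle|\le e^{4dT}\|M\|_2\le e^{8dAm}\|M\|_2 .
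$$
By the choice of $b$ and $R$, it follows that
$$
|\widehat D(\xi,\eta)|\le Cb^m\sup_U|Q_gD|+Ce^{-m}\|D\|_2 .
$$
Since $b^m\le e^{\kappa n}$ and $m\ge n$, this is \eqref{eq:main}.
\end{proof}

\subsection{Consequences}

\begin{proof}[Proof of Corollary \ref{cor:finite}]
Let $D=\rho-\rho_0\in\mathcal N_r(K)$ satisfy $Q_gD=0$ on $X\times\Gamma$. For fixed $x$, the function $Q_gD(x,\cdot)$ is the Fourier transform of
$$
\omega\mapsto\int D(s,s-\omega)\,g_\omega(s-x)\,ds ,
$$
which belongs to $L^2(K-K)$. By the completeness of $\mathcal E(\Gamma)$, the function $Q_gD$ vanishes on $X\times\Rd$. This reduction is the one used in \cite{GLS}. The set $X\times\Rd$ is $\delta$-dense for every $B\times I_n$. Letting $n\to\infty$ in \eqref{eq:main} gives $\widehat D=0$, and so $D=0$.

Finally, $K-K\subseteq I_\ell$, and $\mathcal E(\frac1{2\ell}\Z^d)$ is an orthogonal basis of $L^2(I_\ell)$. (The spacing $1/\ell$ stated in \cite[Lem.~3.2]{GLS} has to be halved, as the case of an interval shows.)
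\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sdp}]
Put $D=\rho-\rho_0\in\mathcal N_r(K)$. Since $\rho_0$ is feasible, we have $\tr\rho\le\tr\rho_0\le1$. Thus $\|D\|_2\le2$, and $|Q_gD|\le2\eps$ on $U$. Let
$$
\beta=(2n)^d\sup_{I_n\times I_n}|\widehat D| .
$$
Theorem \ref{thm:main} gives $\sqrt\beta\le C(e^{-\ell n/3}+e^{\kappa\ell n}\sqrt\eps)$.

Regard all operators as acting on $\ltd$, and let $P$ be the projection onto the functions with spectrum in $I_n$. Then $\|PDP\|_2\le\beta$ and $|\tr(PDP)|\le\beta$. Hence
$$
\tail_n(\rho)^2=\tr\rho-\tr(P\rho P)\le\tail_n(\rho_0)^2+\beta .
$$
Every state $\varrho$ of trace at most one satisfies
$$
\|\varrho-P\varrho P\|_2\le2\|(I-P)\varrho\|_2\le2\|(I-P)\varrho^{1/2}\|_2=2\tail_n(\varrho).
$$
Therefore $\|D\|_2\le\beta+4\tail_n(\rho_0)+2\sqrt\beta$. As $\|D\|_2\le2$, we conclude that $\|D\|_2\le4\tail_n(\rho_0)+3\sqrt\beta$. The negative part $D_-$ of $D$ has rank at most $r$, and $\tr D\le0$. So
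$$
\|D\|_1=\tr D+2\tr D_-\le2\sqrt r\,\|D\|_2 ,
$$
and the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
If $h$ is small in terms of $\delta$, $B$ and $d$, then $U$ is $\delta$-dense for $B\times I_{n'}$ whenever $n'\le n$, and $N\le Cn^d$. Apply Theorem \ref{thm:sdp} with
$$
n'=\min\Big\{n,\frac{\log(1/\eps)}{4\kappa\ell}\Big\}
$$
in place of $n$. Then $\tail_{n'}(f\otimes f)\le(n')^{-\sigma}$ and $e^{-\ell n'/3}\le C(n')^{-\sigma}$. Moreover, $e^{\kappa\ell n'}\sqrt\eps\le\eps^{1/4}\le C(\log\frac1\eps)^{-\sigma}$.
\end{proof}

\begin{remark}[Recovering the function]\label{rem:vector}
Let $\tilde f\otimes\tilde f$ be a leading term in the spectral decomposition of $\rho$. It is a best rank-one approximation of $\rho$, so $\|\tilde f\otimes\tilde f-f\otimes f\|_1\le2\|\rho-f\otimes f\|_1$. The square of the left-hand side equals $(\|f\|^2+\|\tilde f\|^2)^2-4|\langle f,\tilde f\rangle_{L^2}|^2$. Factoring this difference of squares gives
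$$
\|f\|_{L^2}\min_{|c|=1}\|f-c\tilde f\|_{L^2}\le2\|\rho-f\otimes f\|_1 .
$$
\end{remark}

\begin{remark}[Bandlimited signals]
The identity $|V_gf(x,\xi)|=|V_{\hat g}\hat f(\xi,-x)|$ transfers the results to functions with spectrum in $K$. The condition on the window becomes $e^{\kappa\ell|t|}g(t)\in\ltd$. Every non-zero compactly supported window in $\ltd$ satisfies it, for example the rectangular and the Hann window. The finitely many positions become finitely many frequency channels.
\end{remark}

\begin{remark}[Discrete signals]
The operator $D$ enters the proof of Theorem \ref{thm:main} only through its moment matrix. The proof therefore applies, with the same $\delta$, to Hermitian matrices with at most $r$ negative eigenvalues that are indexed by any finite subset of $K$. Integrals become sums, and $\|D\|_2$ is replaced by $\sum|D(s,t)|$. For example, take $K=[0,1]$, and let $g$ and $X$ be as in Corollary \ref{cor:finite}. Then, for every $L$ and every $v\in\C^L$, the numbers
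$$
\Big|\sum_{j=0}^{L-1}v_j\,\overline{g(j/L-x)}\,e^{-2\pi ijk/(2L-1)}\Big|^2,\qquad x\in X,\quad0\le k\le2L-2,
$$
determine $vv^*$ among all positive semidefinite matrices. Indeed, each diffraction pattern is a trigonometric polynomial of degree less than $L$, so these samples determine it. The number of positions does not depend on $L$.
\end{remark}

\section{Proof and discussion of Propositions \ref{prop:lower} and \ref{prop:gauss}}

\subsection{Lower bounds}

The second construction below uses two components that are far apart in frequency. This is the usual source of instability in STFT phase retrieval \cite{AG}.

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Choose disjoint open cubes $J$ and $J+t_0$ in $K$. For $k\in\N$ we shall construct $u$ supported in $J$ and $v$ supported in $J+t_0$ with
\begin{equation}\label{eq:uv}
\|u\|_{H^\sigma}+\|v\|_{H^\sigma}\le C_1,\qquad\|u\|_{L^2}\|v\|_{L^2}\ge c\,k^{-\sigma},
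\end{equation}
where the constants do not depend on $k$ or $U$. Then $f_1=(u+v)/C_1$ and $f_2=(u-v)/C_1$ belong to $\mathcal B^\sigma(K)$. Since $u\perp v$,
$$
\|f_1\otimes f_1-f_2\otimes f_2\|_1=4C_1^{-2}\|u\|_{L^2}\|v\|_{L^2}\ge c'k^{-\sigma}.
$$
The spectrograms of $f_1$ and $f_2$ differ by at most $4C_1^{-2}|V_gu|\,|V_gv|$. It suffices to obtain each of the two terms in the lower bound separately.

\textbf{Step 1.} Let $k=\lfloor N^{1/d}\rfloor+1$, and fix a non-zero $u\in C_c^\infty(J)$. Divide $J+t_0$ into $k^d>N$ equal cubes, and place a rescaled copy of $u$ in each. Some linear combination $v$ of these copies satisfies $V_gv=0$ on $U$ and $\|v\|_{L^2}=k^{-\sigma}$. We have $\|v\|_{H^\sigma}\le Ck^\sigma\|v\|_{L^2}$. For integer $\sigma$ this holds because the supports are disjoint, and in general it follows by interpolation. So \eqref{eq:uv} holds and the spectrograms agree on $U$. This gives the term $N^{-\sigma/d}$.

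\textbf{Step 2.} Let $\eps>0$. Fix $u_0\in C_c^\infty(J)$ with $\int u_0=1$, and $b>0$ with $\operatorname{supp}u_0+I_b\subseteq J$. Let $\nu_k$ be the $k$-fold convolution of the uniform probability measure on $I_{b/k}$. It is supported in $I_b$, and $|\hat\nu_k|\le(2\pi)^{-k}$ outside $I_{k/b}$. Put
$$
u=u_0*\nu_k,\qquad v(t)=k^{-\sigma}e^{2\pi i(5k/b)t_1}u(t-t_0).
$$
Then \eqref{eq:uv} holds, because $|\hat u|\le|\hat u_0|$ and $\int_Ju=1$. In the bound
$$
|V_gu(x,\xi)|\le\int_\Rd|\hat u(\eta)|\,|\hat g(\eta-\xi)|\,d\eta ,
$$
we use the decay of $\hat g$ for $\eta\in I_{k/b}$ and the decay of $\hat\nu_k$ for the remaining $\eta$. This gives $|V_gu(x,\xi)|\le Ce^{-ck}$ for $\xi\notin I_{2k/b}$. The same bound holds for $V_gv$ when $\xi\notin(5k/b)e_1+I_{2k/b}$. These two cubes are disjoint, and both transforms are uniformly bounded. Hence $|V_gu|\,|V_gv|\le Ce^{-ck}$ on $\R^{2d}$. Taking $k=\lceil C\log\frac1\eps\rceil$ with a large $C$ gives the term $(\log\frac1\eps)^{-\sigma}$.
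\end{proof}

\subsection{Gaussian window functions}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
For a Hilbert--Schmidt matrix $H$ and $x\in\Rd$, put
$$
p_H(x)=\big\langle H,e^{x\cdot(s+t)/R}\big\rangle=\sum_{\alpha,\beta}H_{\alpha\beta}\frac{x^{\alpha+\beta}}{\alpha!\,\beta!}.
$$
This is a bounded linear functional of $H$ that does not depend on $R$.

\textbf{Step 1.} We show that there are $\theta$ and $C$ with
\begin{equation}\label{eq:gobs}
\|H\|_2\le C\max_{x\in X}|p_H(x)|,\qquad H\in\mathcal C_\theta .
\end{equation}
Otherwise there are $H_k\in\mathcal C_{1/k}$ of norm one with $p_{H_k}\to0$ on $X$. A subsequence converges in norm to a self-adjoint matrix $H=\Pi_{2r}H\Pi_{2r}\ne0$. This matrix has at most $r$ negative eigenvalues and satisfies $S_jH=HS_j^*$ for all $j$. Thus $H_{\alpha\beta}=\mu_{\alpha+\beta}$ for real numbers $\mu_\gamma$ that vanish for $|\gamma|>2r$. So
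$$
p_H(x)=\sum_{|\gamma|\le2r}\mu_\gamma\frac{(2x)^\gamma}{\gamma!}
$$
is a non-zero polynomial of degree at most $2r$ that vanishes on $X$. In case (b), this is a contradiction.

In case (a), we claim that $p_H$ is convex. If not, then $c_2\coloneqq\sum_{j,l}\mu_{e_j+e_l}v_jv_l<0$ for some $v\in\Rd$. On the coefficient vectors of the polynomials $1$, $v\cdot t$ and $(v\cdot t)^2$, the form of $H$ has a matrix
$$
\begin{pmatrix}c_0&c_1&c_2\\c_1&c_2&0\\c_2&0&0\end{pmatrix}.
$$
This matrix has a negative diagonal entry and determinant $-c_2^3>0$. So it has two negative eigenvalues, which is impossible for $r=1$. Hence $p_H$ is convex. It vanishes at the vertices of the simplex, so it is non-positive on the simplex, and it attains the value zero at an interior point. Therefore it vanishes on the simplex, which is again a contradiction.

\textbf{Step 2.} Let $K\subseteq I_L$ and $A=A(d,r,\theta)$. Suppose that $h$ is so small that
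$$
R\coloneqq\frac1{2\pi h}>128\,d^2e^{2dA}L .
$$
Let $D\in\mathcal N_r(K)$ satisfy $Q_gD=0$ on $hX\times\Gamma$. As in the proof of Corollary \ref{cor:finite}, $Q_gD$ vanishes on $hX\times\Rd$. The kernel $g(s)D(s,t)g(t)$ also defines an element of $\mathcal N_r(K)$. Let $M$ be its moment matrix. By \eqref{eq:mod},
$$
Q_gD(hx,h\xi)=e^{-2\pi h^2|x|^2}\,p_{M[\xi]}(x).
$$
So $p_{M[\xi]}=0$ on $X$ for every $\xi$. Apply Lemma \ref{lem:key} to $M_m$ with $T=Am$. For $\xi\in G$ we have $\|E(\xi)\|\le e^{dAm}$, and \eqref{eq:gobs} and \eqref{eq:trunc} give
$$
\|M_m[\xi]\|_2\le C\max_X|p_{(M_m-M)[\xi]}|\le Ce^{2dAm}(2L/R)^m .
$$
By \eqref{eq:key}, $\|M_m\|_2\le C(128\,d^2e^{2dA}L/R)^m\to0$. Hence $M=0$. Polynomials are dense in $L^2(K\times K)$, so $D=0$.

\textbf{Step 3.} We show that fewer positions do not suffice. Fix a non-zero smooth $\varphi$ supported in $K$, and write $z=x-i\xi$. Then
$$
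V_g\varphi(x,\xi)=e^{-\pi|x|^2}\int\varphi(t)g(t)e^{2\pi z\cdot t}\,dt .
$$
For a polynomial $P$, the function $\varphi_P=g^{-1}P(-\nabla/2\pi)(g\varphi)$ lies in $L^2(K)$ and satisfies $V_g\varphi_P=P(z)V_g\varphi$. Suppose that a non-zero real polynomial $p$ vanishes on $X'$ and has a representation
\begin{equation}\label{eq:sos}
p(\re z)=\sum_k|P_k(z)|^2-\sum_{l=1}^r|\tilde P_l(z)|^2
\end{equation}
with finitely many polynomials $P_k,\tilde P_l$. Put $\rho=\sum_k\varphi_{P_k}\otimes\varphi_{P_k}$ and $\rho_0=\sum_l\varphi_{\tilde P_l}\otimes\varphi_{\tilde P_l}$. Then $Q_g\rho-Q_g\rho_0=p(x)|V_g\varphi|^2$. This vanishes on $X'\times\Rd$ but not identically, so $X'\times\Rd$ is not $r$-determining.

In case (a), the set $X'$ has at most $d+1$ points. It therefore lies in the zero set of a non-zero polynomial $p(x)=2a|x|^2+b\cdot x+c$ with $a\ge0$. With $P(z)=a\sum_jz_j^2+b\cdot z+c$, we have
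$$
p(\re z)=a\sum_j|z_j|^2+\tfrac14|1+P(z)|^2-\tfrac14|1-P(z)|^2 ,
$$
which is of the form \eqref{eq:sos}. In case (b), take a non-zero real $p$ of degree at most $2r$ that vanishes on $X'$. Then $p(\re z)$ is a Hermitian form in $1,z,\dots,z^{2r}$. This form or its negative has at most $r$ negative eigenvalues, so \eqref{eq:sos} holds for $p$ or for $-p$.
\end{proof}

\begin{remark}[The assumption on the window]
Smoothness of $g$ alone is not enough for Theorem \ref{thm:main}. If $K$ is an interval and $g\in C_c^\infty(\R)$ equals one on $K-B$, then the positions in $B$ reveal only $|\hat f|$, which does not determine $f$. We do not know whether the rate $\kappa\ell$ in the assumption on $\hat g$ can be replaced by an arbitrary positive rate. For the hyperbolic secant, for example, our theorem applies only to sets $K$ of small diameter.
\end{remark}

\end{document}
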